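# Estimation of a Multivariate Normal Mean When the Correction Has a Prescribed Nonnegative Definite Direction

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X$ be normally distributed in $\mathbb R^p$ with unknown mean $\xi$ and identity covariance matrix, and let the loss be the squared length of the error. In Section 4 of his report, Stein (1974) fixes a symmetric matrix $A$ and studies the estimates

$$\hat\xi=X-\lambda(X)AX, \tag{1.1}$$

in which only the real factor $\lambda$ remains to be chosen. Let $a_1\ge\dots\ge a_p$ be the characteristic roots of $A$. He finds a factor that improves on $X$ when

$$a_1<a_2+\dots+a_p , \tag{1.2}$$

and notes that his computation fails otherwise. We ask whether the fault then lies with his factor or with the direction itself. We answer this for every nonnegative definite $A\neq0$, a class that includes Stein's moving averages. Indefinite matrices are not treated.

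The answer has two parts. Some *nonnegative* measurable factor makes (1.1) dominate $X$ if and only if (1.2) holds. But some measurable factor, *of unrestricted sign*, does so if and only if

$$a_k<a_{k+1}+\dots+a_p\quad\text{for at least one }k. \tag{1.3}$$

Thus a direction is useless exactly when each root is at least the sum of those that follow it. When (1.3) holds and (1.2) fails, as it does for the roots $100,1,1,1$, every dominating estimate must sometimes move $X$ the wrong way. Moreover, no smooth factor can then be shown to dominate by a pointwise inequality for the unbiased estimate of the risk.

The closest earlier results known to us concern a general covariance matrix $\Sigma$. Bock (1975) showed that a minimax estimate $h(X'\Sigma^{-1}X)X$ other than $X$ exists exactly when the roots of $\Sigma$ satisfy (1.2). Brown (1975) met the same condition for the James–Stein estimate. Berger (1976) and Tan (2015) obtain minimax estimates by choosing the direction so that a condition of this type holds. Our results show that Bock's obstruction extends to all multiples $c(X)X$ with $c\le1$, and that (1.3) replaces it when $c$ is unrestricted. Our impossibility proofs use the method of Blyth (1951), with a directional form of the information integral of Brown (1971). The relation between admissibility and pointwise inequalities for the unbiased estimate of the risk is discussed by Brown (1988).

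Section 2 collects formulas. Section 3 shows how far the unbiased estimate of the risk can take us, and Section 4 treats nonnegative factors. The sufficiency and necessity of (1.3) are proved in Sections 5 and 6. Section 7 contains examples and the extension to a known general covariance matrix. In one example the saving at the origin is a fixed fraction of the risk as $p\to\infty$, although no shrinking estimate of the same form is minimax. Section 8 shows that both criteria are unchanged when the common variance must be estimated.

## 2. Basic Formulas

We first reduce the problem to a positive diagonal matrix. We then express the average saving in risk under a prior measure in terms of the marginal density, and study what happens when this density is carried along the curves $t\mapsto e^{tA}x$.

The saving achieved by (1.1) is $\Delta_\lambda(\xi)=p-E^\xi\|\hat\xi-\xi\|^2$. We say that $\lambda$ *improves* if $\Delta_\lambda\ge0$ everywhere and $\lambda$ is not almost everywhere zero. In that case the triangle inequality gives $E^\xi\|\lambda(X)AX\|^2\le4p$, and

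$$\Delta_\lambda(\xi)=E^\xi\big[2\lambda(X)(X-\xi)'AX-\lambda^2(X)\|AX\|^2\big]. \tag{2.1}$$

It follows that

$$\Delta_{\lambda/2}(\xi)=\tfrac12\Delta_\lambda(\xi)+\tfrac14E^\xi\|\lambda(X)AX\|^2>0\quad\text{for all }\xi. \tag{2.2}$$

So an improving factor exists if and only if an estimate (1.1) dominates $X$. If $\lambda$ is bounded and smooth with bounded gradient, Theorem 2.1 of Stein (1974) gives

$$\Delta_\lambda(\xi)=E^\xi\big[2\nabla\cdot(\lambda(X)AX)-\lambda^2(X)\|AX\|^2\big]. \tag{2.3}$$

After a rotation $A$ is diagonal. Coordinates with $a_j=0$ may be deleted. Indeed, given an improving factor, halve it, set the means of these coordinates equal to zero, and average the factor over them. By (2.1), (2.2) and Jensen's inequality the result has positive saving, and it is nonnegative if the original factor was. Conversely, a factor may simply ignore these coordinates. Conditions (1.2) and (1.3) are unaffected. Except in Sections 3 and 7, we therefore suppose that $a_p>0$.

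Write $\varphi_s$ for the normal density with mean zero and covariance $sI$, in whatever dimension is appropriate. Let $\mathcal M$ be the cone of marginal densities

$$f(x)=\int\varphi_1(x-\xi)\,d\Pi(\xi),$$

where $\Pi$ is a finite nonnegative measure. Write $f\succeq g$ when $f-g\in\mathcal M$. The cone is closed under positive mixtures of finite total integral, and under products of functions of separate sets of variables. In one dimension, for $r>1$, the function $\gamma_r(y)=e^{-y^2/(2r^2)}$ belongs to $\mathcal M$, with prior density

$$\pi_r(\eta)=\frac r{\sqrt{r^2-1}}\exp\Big(-\frac{\eta^2}{2(r^2-1)}\Big). \tag{2.4}$$

Define

$$Vf=Ax\cdot\nabla f,\qquad T_tf(x)=f(e^{-tA}x),\qquad \mathcal I(f)=\int\frac{(Vf)^2}{\|Ax\|^2f}\,dx ,$$

so that $\partial_tT_tf=-VT_tf=-T_tVf$. If $\lambda$ improves and $f\in\mathcal M$, then (2.1) and Fubini's theorem give

$$\int\Delta_\lambda\,d\Pi=J_\lambda(f):=\int\big[-2\lambda Vf-\lambda^2\|Ax\|^2f\big]\,dx .$$

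The functional $J_\lambda$ extends linearly, by the same formula, to differences of members of $\mathcal M$. Maximizing the integrand over $\lambda$, we obtain

$$0\le J_\lambda(f)\le\mathcal I(f)\qquad(f\in\mathcal M). \tag{2.5}$$

**Lemma 2.1:** For $t\ge0$ and $f\in\mathcal M$ we have $T_tf\in\mathcal M$, and

$$\int T_tf=e^{t\operatorname{tr}A}\int f,\qquad \mathcal I(T_tf)\le e^{t(\operatorname{tr}A-2a_p)}\mathcal I(f).$$

For a positive mixture, $\mathcal I\big(\int f_t\,d\nu(t)\big)\le\int\mathcal I(f_t)\,d\nu(t)$.

**Proof:** The function $T_tf$ is a mixture of normal densities with covariance $e^{2tA}\ge I$, and each of these is in $\mathcal M$. The displayed relations follow from a change of variables and $\|Ae^{tA}x\|\ge e^{a_pt}\|Ax\|$. The last assertion is the Cauchy–Schwarz inequality. ∎

The next lemma says that, when (1.2) fails, a function that is small near the hyperplane $x_1=0$ can be carried to infinity at negligible cost.

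**Lemma 2.2:** Suppose that $\operatorname{tr}A\le2a_1$. Let $w\ge0$ be smooth, with $\int w/x_1^2\,dx<\infty$. For $\delta>0$ put

$$\chi(t)=(1-\delta t)_+^2,\qquad G=\int_0^\infty\chi(t)\,T_tw\,dt .$$

Then $VG=w+R$, where, with $0/0=0$,

$$\int\frac{R^2}{\|Ax\|^2G}\,dx\le\frac{4\delta}{a_1^2}\int\frac w{x_1^2}\,dx. \tag{2.6}$$

**Proof:** Integration by parts in $VG=-\int\chi\,\partial_tT_tw\,dt$ gives $R=\int\chi'\,T_tw\,dt$. Since $\chi'^2=4\delta^2\chi$, the Cauchy–Schwarz inequality gives

$$R^2/G\le4\delta^2\int_0^{1/\delta}T_tw\,dt .$$

Now use $\|Ax\|^2\ge a_1^2x_1^2$ and

$$\int\frac{T_tw}{x_1^2}\,dx=e^{t(\operatorname{tr}A-2a_1)}\int\frac w{x_1^2}\,dx\le\int\frac w{x_1^2}\,dx.\qquad∎$$

## 3. Factors Justified by the Unbiased Estimate of the Risk

Under (1.2), Stein's factor is $1/(x'Bx)$, where $B=[(\operatorname{tr}A)I-2A]^{-1}A^2$. We shall see that it is exactly half the largest factor for which the unbiased estimate of the risk never exceeds $p$. For spherically symmetric factors and $A=I$, the bound is due to Efron and Morris (1976).

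**Theorem 3.1:** Let $A$ be nonnegative definite, of rank at least two. Suppose that, on the set where $Ax\ne0$, the factor $\lambda$ is continuously differentiable and satisfies

$$2\nabla\cdot(\lambda Ax)\ge\lambda^2\|Ax\|^2. \tag{3.1}$$

Then on that set $0\le\lambda(x)\le2/(x'Bx)$ if (1.2) holds, and $\lambda=0$ if it fails.

**Proof:** Take $A$ diagonal. By continuity it is enough to consider a point $x$ with no zero coordinate. Put

$$u(t)=e^{t\operatorname{tr}A}\lambda(e^{tA}x),\qquad q(t)=\sum_ja_j^2x_j^2\,e^{(2a_j-\operatorname{tr}A)t}.$$

Inequality (3.1) becomes $u'\ge\frac12qu^2$. Thus $u$ is nondecreasing, and $(1/u)'\le-\frac12q$ wherever $u\ne0$.

If $\lambda(x)<0$, integration over $t\le0$ gives $1/|\lambda(x)|\ge\frac12\int_{-\infty}^0q$. This is impossible: the smallest positive root is at most $\frac12\operatorname{tr}A$, so the integral diverges.

If $\lambda(x)>0$, integration over $t\ge0$ gives $1/\lambda(x)\ge\frac12\int_0^\infty q$. This integral equals $x'Bx$ under (1.2), and is infinite otherwise. ∎

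## 4. Nonnegative Factors

An improving factor need not satisfy (3.1), since only a normal average of that inequality is required. For nonnegative factors, however, the averaging does not enlarge the set of useful directions.

**Theorem 4.1:** For nonnegative definite $A\ne0$, a nonnegative improving factor exists if and only if (1.2) holds.

**Proof:** Sufficiency is Stein's result. Suppose that $\operatorname{tr}A\le2a_1$ and that $\lambda\ge0$ improves.

Completing the square in (2.4), we find that $\cosh(by)\gamma_r(y)$ has the prior density

$$\pi_r(\eta)\cosh\Big(\frac{br^2\eta}{r^2-1}\Big)\exp\Big(-\frac{b^2r^2}{2(r^2-1)}\Big).$$

For $r^2\ge2$ this is at least $(1-b^2)\pi_r(\eta)$. Hence

$$(\cosh by-1+b^2)\,\gamma_r(y)\in\mathcal M\qquad(r^2\ge2). \tag{4.1}$$

Let $\gamma(x)=e^{-\|x\|^2/4}$ and, for $m>0$, let $w=(\cosh mx_1-1)\gamma$. Taking $b=me^{-a_1t}$ in (4.1), we obtain

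$$T_tw+m^2e^{-2a_1t}T_t\gamma\in\mathcal M\qquad(t\ge0).$$

With $G$ as in Lemma 2.2, it follows that $G+m^2H\in\mathcal M$, where

$$H=\int_0^\infty\chi(t)e^{-2a_1t}T_t\gamma\,dt\in\mathcal M .$$

By (2.5) and Lemma 2.1,

$$J_\lambda(G)\ge-m^2\mathcal I(H)\ge-m^2\,\mathcal I(\gamma)\int_0^\infty e^{-2a_pt}\,dt=-\frac{m^2\mathcal I(\gamma)}{2a_p}. \tag{4.2}$$

Here $\mathcal I(\gamma)\le\int\|\nabla\gamma\|^2/\gamma<\infty$.

On the other hand, the integrand of $J_\lambda(G)$ is

$$-2\lambda w-2\lambda R-\lambda^2\|Ax\|^2G\le-2\lambda w+\frac{R^2}{\|Ax\|^2G}.$$

Combining this with (4.2) and (2.6), and letting $\delta\to0$, we obtain

$$\int\lambda(x)\,\frac{\cosh mx_1-1}{m^2}\,\gamma(x)\,dx\le\frac{\mathcal I(\gamma)}{4a_p}\qquad\text{for every }m>0 .$$

As $m\to\infty$, the fraction in the integrand tends to infinity whenever $x_1\ne0$. Since $\lambda\ge0$, Fatou's lemma forces $\lambda=0$ almost everywhere, a contradiction. ∎

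## 5. Factors That Change Sign

Suppose that (1.3) holds for some $k\ge2$. Write $x=(y,z)$, with $y=(x_1,\dots,x_{k-1})$. The subspace $y=0$ is invariant under $A$, and Stein's condition holds within it. We should like to use a factor concentrated on this subspace, but a point mass in $y$ has infinite risk. If we replace the point mass by a narrow normal density, the saving becomes negative when the mean of $Y$ is large. The following lemma shows that subtracting a small multiple of a wider density repairs the defect.

**Lemma 5.1:** Let $d\ge1$ and $K\ge1$. There are positive constants $\beta,\varepsilon,v,c$ such that the function $\psi=\beta(\varphi_v-\varepsilon\varphi_1)$ on $\mathbb R^d$ has the following property. If $Y$ is normal with mean $\eta$ and identity covariance, then

$$E\big[2\rho\,\psi(Y)+2\nabla\cdot(\psi(Y)CY)-K^2(1+\|Y\|^2)\psi^2(Y)\big]\ge c\,\varphi_2(\eta) \tag{5.1}$$

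for all $\eta$, all $\rho\in[1/K,K]$, and all symmetric $C$ with roots in $[1/K,K]$.

**Proof:** Put $q=\eta'C\eta$ and $Lf=\rho f+\nabla\cdot(fCy)$. We have

$$E\varphi_s(Y)=\varphi_{1+s}(\eta),\qquad E\,Y\varphi_s(Y)=\frac s{1+s}\,\eta\,\varphi_{1+s}(\eta).$$

Differentiation with respect to $\eta$ then gives

$$E\,L\varphi_s(Y)=\Big[\rho+\frac s{1+s}\Big(\operatorname{tr}C-\frac q{1+s}\Big)\Big]\varphi_{1+s}(\eta). \tag{5.2}$$

Let

$$N=K+\tfrac12dK,\qquad\varepsilon=\frac{e^{-2K(N+1)}}{K(N+1)},\qquad v=\frac{2^{-d/2}\varepsilon}8,\qquad\psi_0=\varphi_v-\varepsilon\varphi_1 .$$

Since $v\le1$, we have $e^{-\|\eta\|^2/4}\varphi_2\le\varphi_{1+v}\le2^{d/2}\varphi_2$ at $\eta$. Hence (5.2) yields

$$E\,L\psi_0(Y)\ge(K^{-1}-vq)\varphi_{1+v}+\varepsilon\big(\tfrac14q-N\big)\varphi_2\ge K^{-1}\varphi_{1+v}+\varepsilon\big(\tfrac18q-N\big)\varphi_2 .$$

If $q\ge8(N+1)$, the right side is at least $\varepsilon\varphi_2$. Otherwise $\|\eta\|^2\le8K(N+1)$, so that $K^{-1}\varphi_{1+v}\ge\varepsilon(N+1)\varphi_2$, and the same conclusion holds.

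Finally, $|\psi_0|$ is bounded by a multiple of $\varphi_1$. So $K^2(1+\|y\|^2)\psi_0^2\le D\varphi_1$ for a constant $D$ depending only on $d$ and $K$. The left side of (5.1) is therefore at least $(2\beta\varepsilon-\beta^2D)\varphi_2(\eta)$. Take $\beta=\varepsilon/D$. ∎

**Theorem 5.1:** If $A$ is nonnegative definite and (1.3) holds, there is a factor with $\Delta_\lambda(\xi)>0$ for all $\xi$. When (1.3) holds with $k\ge2$, we may take

$$\lambda(x)=\beta\,\frac{\varphi_v(y)-\varepsilon\varphi_1(y)}{1+\|z\|^2} \tag{5.3}$$

for suitable positive constants $\beta,\varepsilon,v$.

**Proof:** The case $k=1$ is Stein's. For $k\ge2$, let $C$ and $A_*$ be the blocks of $A$ corresponding to $y$ and $z$, and put $\mu(z)=1/(1+\|z\|^2)$. Then $\nabla\cdot(\mu A_*z)=\mu\rho$, where

$$\rho(z)=\operatorname{tr}A_*-\frac{2z'A_*z}{1+\|z\|^2}\in[\operatorname{tr}A_*-2a_k,\ \operatorname{tr}A_*].$$

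The lower endpoint is positive by (1.3). Choose $K$ so that this interval and all the roots of $A$ lie in $[1/K,K]$, and take $\psi$ from Lemma 5.1. For $\lambda=\psi\mu$ we have

$$\nabla\cdot(\lambda Ax)=\mu\,[\rho\psi+\nabla\cdot(\psi Cy)],\qquad\lambda^2\|Ax\|^2\le\mu K^2(1+\|y\|^2)\psi^2 .$$

Insert these in (2.3), condition on $Z$, and apply (5.1). With $\eta=EY$, the result is $\Delta_\lambda(\xi)\ge c\,\varphi_2(\eta)\,E\mu(Z)>0$. ∎

The constants were chosen to shorten the proof, and are not intended for practical use.

## 6. Directions in Which No Factor Improves

We now show that no further gain is possible. The prior measures are constructed one coordinate at a time, beginning with the smallest root. At each step the previous marginal density is placed near the hyperplane $x_1=0$, and the part that leaves this neighborhood is carried to infinity by Lemma 2.2. The difficulty is to keep the prior measure nonnegative.

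**Lemma 6.1:** Suppose that $a_p>0$ and that $a_k\ge a_{k+1}+\dots+a_p$ for every $k$. Then there is a nonzero $f_0\in\mathcal M$ such that

$$\inf\{\mathcal I(f):f\succeq f_0\}=0 .$$

**Proof:** We use induction on $p$. Write $x=(y,z)$ with $y=x_1$, put $a=a_1$, and mark with a star the objects belonging to the variables $z$. Thus $\operatorname{tr}A_*\le a$.

Let $u_0$ be the function of $z$ given by the induction hypothesis. Given $\alpha>0$, choose $u\succeq u_0$ with $\mathcal I_*(u)\le\alpha$. When $p=1$, functions of $z$ are constants, and we take $u=u_0=1$, with $T_t^*u=u$, $V_*u=0$ and $\mathcal I_*(u)=0$.

First we regularize $u$. With $\kappa=3a/2$, put

$$\tilde u=\kappa\int_0^\infty e^{-\kappa t}T_t^*u\,dt,$$

and define $\tilde u_0\neq0$ in the same way. Lemma 2.1 and $\operatorname{tr}A_*\le a$ show that these functions belong to $\mathcal M$, and that

$$\tilde u\succeq\tilde u_0,\qquad\mathcal I_*(\tilde u)\le3\alpha,\qquad e^{\kappa t}\tilde u\succeq T_t^*\tilde u\quad(t\ge0). \tag{6.1}$$

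The last relation holds because $T_t^*\tilde u=e^{\kappa t}\kappa\int_t^\infty e^{-\kappa s}T_s^*u\,ds$.

Next let $h_r(y)=r\,\partial_r\gamma_r(y)=(y/r)^2\gamma_r(y)$. By (2.4), this function has the signed prior density

$$r\,\partial_r\pi_r(\eta)=\frac{\pi_r(\eta)}{r^2-1}\Big(\frac{r^2\eta^2}{r^2-1}-1\Big),$$

which is nonnegative for $|\eta|\ge1$. For $|\eta|\le1$ and $r\ge3$, we have $\pi_r(\eta)\le3/\sqrt8\le2\pi_3(\eta)$. When $r=3e^{at}$ we also have $r^2-1\ge8e^{2at}$. Therefore

$$h_{3e^{at}}\succeq-\tfrac14e^{-2at}\gamma_3\qquad(t\ge0). \tag{6.2}$$

Apply Lemma 2.2 to $w(y,z)=h_3(y)\tilde u(z)$, for which $\int w/y^2<\infty$, and put

$$f=\gamma_3(y)\tilde u(z)+aG .$$

By (6.2) and (6.1),

$$T_tw=h_{3e^{at}}\,T_t^*\tilde u\succeq-\tfrac14e^{-2at}\gamma_3\,T_t^*\tilde u\succeq-\tfrac14e^{-at/2}\gamma_3\tilde u .$$

Since $0\le\chi\le1$ and $a\int_0^\infty\frac14e^{-at/2}dt=\frac12$, it follows that

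$$f\succeq\tfrac12\gamma_3\tilde u\succeq f_0:=\tfrac12\gamma_3\tilde u_0 .$$

The function $f_0$ does not depend on $\alpha$ or $\delta$.

It remains to bound $\mathcal I(f)$. Since $y\gamma_3'(y)=-h_3(y)$, we have $V(\gamma_3\tilde u)=-aw+\gamma_3V_*\tilde u$. The term $-aw$ cancels against the corresponding term of $aVG$, leaving

$$Vf=\gamma_3V_*\tilde u+aR .$$

By the Cauchy–Schwarz inequality,

$$\frac{(Vf)^2}f\le\gamma_3\frac{(V_*\tilde u)^2}{\tilde u}+a\frac{R^2}G .$$

Divide by $\|Ax\|^2$ and integrate, using $\|Ax\|\ge\|A_*z\|$ in the first term and (2.6) in the second. This gives

$$\mathcal I(f)\le9\sqrt{2\pi}\,\alpha+\frac{4\delta}a\int\frac w{y^2}\,dx .$$

The right side is made arbitrarily small by choosing first $\alpha$ and then $\delta$. ∎

**Theorem 6.1:** For nonnegative definite $A\ne0$, an improving factor exists if and only if (1.3) holds.

**Proof:** Sufficiency is Theorem 5.1. Suppose that (1.3) fails and that some $\lambda$ improves. By (2.2) we may assume that $\Delta_\lambda>0$ everywhere. For every $f\succeq f_0$, inequality (2.5) then gives

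$$0<J_\lambda(f_0)\le J_\lambda(f)\le\mathcal I(f),$$

which contradicts Lemma 6.1. ∎

## 7. Some Special Cases

We consider first some moving averages, and then observations with a general covariance matrix.

Stein's three-term moving averages improve on $X$ for $p\ge5$, in both the cyclic and the ordered case. For $p=4$ the roots are respectively

$$2,\ 1,\ 1,\ 0\qquad\text{and}\qquad1+2^{-1/2},\ 1,\ 1-2^{-1/2},\ 0,$$

and (1.3) fails for both. For $p\le3$ the rank is at most two, and it fails again. His bound $p\ge5$ therefore cannot be lowered by any choice of the weight.

Now suppose that one observation is regarded as adjacent to all the others, so that

$$(Ax)_1=\sum_{j>1}(x_1-x_j),\qquad(Ax)_j=x_j-x_1\quad(j>1).$$

The roots are $p$, then $1$ repeated $p-2$ times, then $0$. No nonnegative smoothing weight improves on $X$ in any dimension. A weight that changes sign does so exactly when $p\ge5$.

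**Theorem 7.1:** Let $X$ have known positive definite covariance matrix $\Sigma$, and let the loss be $(\hat\xi-\xi)'Q(\hat\xi-\xi)$, with $Q$ positive definite. Let $M\ne0$ be such that $QM$ is symmetric and nonnegative definite. Some estimate $X-\lambda(X)MX$ dominates $X$ if and only if the roots of $\Sigma QM$ satisfy (1.3). One with $\lambda\ge0$ does so if and only if they satisfy (1.2).

**Proof:** Put

$$W=\Sigma^{-1/2}X,\qquad A=\Sigma^{1/2}QM\Sigma^{1/2},\qquad P=\Sigma^{-1/2}Q^{-1}\Sigma^{-1/2}.$$

The roots of $A$ are those of $\Sigma QM$, and the saving is

$$E\big[2\lambda\,(W-EW)'AW-\lambda^2\,(AW)'P(AW)\big]. \tag{7.1}$$

Let $c_1I\le P\le c_2I$ with $c_1>0$. If (7.1) is everywhere nonnegative for $\lambda$, then so is (2.1) for $c_1\lambda$. If (2.1) is everywhere nonnegative for $\lambda$, then so is (7.1) for $\lambda/c_2$. Now apply (2.2) and Theorems 4.1 and 6.1. ∎

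Taking $Q=M=I$ gives the extension of Bock's theorem stated in the introduction. The next result shows that the gap between the two criteria can involve a fixed fraction of the risk.

**Corollary 7.1:** Let the coordinates of $X$ have variance $1$ and known common correlation $r\in[\frac12,1)$, and let the loss be the squared length of the error. No estimate $c(X)X$ with $c\le1$ dominates $X$. But there is a constant $b(r)>0$ such that, for every $p\ge4$, some estimate $c(X)X$ has risk less than $p$ everywhere and at most $(1-b(r))p$ at $\xi=0$.

**Proof:** With $n=p-1$, the roots of $\Sigma$ are $1+nr$ and $1-r$, the latter $n$ times. Thus (1.2) fails.

Write $W=(Y,Z)$ in the corresponding principal coordinates. Take $\psi$ from Lemma 5.1 with $d=1$ and $K=3/(1-r)$, so that $\psi$ does not depend on $p$. Put $\mu=n/(n+\|z\|^2)$ and $\lambda=\psi(y)\mu$. Here $A=APA=\Sigma$. At $w=(y,z)$ we have

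$$\nabla\cdot(\lambda\Sigma w)=n\mu\,[\rho\psi+(Cy\psi)'],\qquad\lambda^2w'\Sigma w\le n\mu\,(1+2y^2)\psi^2,$$

where $C=r+1/n\in[\frac12,2]$ and $\rho\in[(1-r)/3,1]$. By Stein's identity and (5.1), the saving (7.1) is at least $cn\,\varphi_2(EY)\,E\mu(Z)>0$. At $\xi=0$, Jensen's inequality gives $E\mu(Z)\ge\frac12$. ∎

## 8. The Case of Unknown Variance

The construction of Section 5 uses the smoothing done by the normal distribution, and might seem to require that the variance be known. We show that it does not.

**Theorem 8.1:** Let $X$ be normal with mean $\xi$ and covariance $\sigma^2I$. Let $S$ be independent of $X$ and distributed as $\sigma^2\chi^2_n$, with $n\ge1$. For nonnegative definite $A\ne0$ and squared error loss, some estimate $X-\lambda(X,S)AX$ dominates $X$ over all $(\xi,\sigma)$ if and only if (1.3) holds. One with $\lambda\ge0$ does so if and only if (1.2) holds.

**Proof:** For necessity, set $\sigma=1$, halve the factor, average it over $S$, and apply Theorems 4.1 and 6.1. Under (1.2), Section 6 of Stein (1974) supplies the factor $S/[(n+2)X'BX]$.

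Suppose then that (1.3) holds with $k\ge2$. Retain $y,z,C,A_*,K$ from Theorem 5.1, and put

$$d=k-1,\qquad N=1+(d+1)K,\qquad m=KN,\qquad\theta(y)=(1+\|y\|^2)^{-m}.$$

Write $f_S(y)=f(y/\sqrt S)$. We shall use

$$\lambda=\beta\,\psi_S(Y)\,\frac S{S+\|Z\|^2},\qquad\psi=\varphi_v-\varepsilon\theta,\qquad0<v\le1 .$$

By scale invariance we may take $\sigma=1$. The fraction equals $\omega/(1+\|Z\|^2)$, where $\omega$ lies between $1$ and $S$. Apply (2.3) conditionally on $S$. As in Theorem 5.1, the saving is at least

$$E\,\frac{\beta\omega}{1+\|Z\|^2}\Big[2L\psi_S(Y)-\beta K^2(S+\|Y\|^2)\psi_S^2(Y)\Big], \tag{8.1}$$

where $Lf=\rho f+\nabla\cdot(fCy)$ and $\rho=\rho(Z,S)\in[1/K,K]$.

From now on expectations are conditional on $Z$, and $\eta=EY$. The positive constants $c_1,\dots,c_4,r_0$ below do not depend on $Z,\eta,v,\varepsilon$.

Direct differentiation, with our choice of $m$, gives

$$-L\theta_S\ge\theta_S-N\,1\{\|y\|^2\le S\}.$$

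Now $E\omega\theta_S(Y)$ is at least a constant multiple of $\theta(\eta)$, as is seen by restricting to $S\ge1$ and $\|Y-\eta\|\le1$. Also $E\omega1\{\|Y\|^2\le S\}$ decreases faster than any power of $\|\eta\|$, because $S$ and $Y-\eta$ have moments of all orders. Hence

$$-E\,\omega L\theta_S(Y)\ge c_1\theta(\eta)-c_21\{\|\eta\|\le r_0\}. \tag{8.2}$$

Next, $(\varphi_v)_S=S^{d/2}\varphi_{vS}$. By (5.2), the expectation of $L(\varphi_v)_S(Y)$ given $S$ is at least

$$S^{d/2}\big(K^{-1}-vSK\|\eta\|^2\big)\varphi_{1+vS}(\eta).$$

For the positive term, restrict to $1\le S\le2$. For the negative term, note that $\|\eta\|^2\varphi_{1+vS}(\eta)$ is at most a constant multiple of $(1+S)^{m+1}\theta(\eta)$. We obtain

$$E\,\omega L(\varphi_v)_S(Y)\ge c_31\{\|\eta\|\le r_0\}-vc_4\theta(\eta). \tag{8.3}$$

Choose $\varepsilon=c_3/c_2$, and then $v\le\min\{1,\varepsilon c_1/(2c_4)\}$. By (8.2) and (8.3),

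$$E\,\omega L\psi_S(Y)\ge\tfrac12\varepsilon c_1\theta(\eta).$$

Finally, $(1+\|y\|^2)\psi^2$ is bounded by a multiple of $\theta$. So $\omega(S+\|Y\|^2)\psi_S^2(Y)$ is bounded by a multiple of $(1+S)^{m+2}\theta(Y)$, whose expectation is at most a multiple of $\theta(\eta)$. For sufficiently small $\beta>0$, the expression (8.1) is therefore positive for every $\xi$. ∎

## References

Berger, J. O. (1976). Minimax estimation of a multivariate normal mean under arbitrary quadratic loss. *J. Multivariate Anal.* **6**, 256–264.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22**, 22–42.

Bock, M. E. (1975). Minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* **3**, 209–218.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42**, 855–903.

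Brown, L. D. (1975). Estimation with incompletely specified loss functions (the case of several location parameters). *J. Amer. Statist. Assoc.* **70**, 417–427.

Brown, L. D. (1988). The differential inequality of a statistical estimation problem. In *Statistical Decision Theory and Related Topics IV*, Vol. 1, 299–324. Springer, New York.

Efron, B. and Morris, C. (1976). Families of minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* **4**, 11–21.

Stein, C. M. (1974). Estimation of the parameters of a multivariate normal distribution. I. Estimation of the means. Technical Report 63, Department of Statistics, Stanford University. Revised version in *Ann. Statist.* **9** (1981), 1135–1151.

Tan, Z. (2015). Improved minimax estimation of a multivariate normal mean under heteroscedasticity. *Bernoulli* **21**, 574–603.
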